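# THE MINIMUM DIMENSION OF LINEAR DISCRIMINANT ANALYSIS: RANDOM PROJECTIONS AND THE THRESHOLD $d+\ln K$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many linear features are needed for linear discriminant analysis (LDA) to reach a prescribed performance, for $K$ Gaussian classes with known statistics and a common covariance. Performance is measured by the logarithmic loss, or equivalently by the mutual information between label and features. We give a polynomial-time algorithm, consisting of a concave program followed by random projections, whose expected loss is within $\eta$ of that of the best $d$-dimensional projection. It uses at most $d+(1+o(1))\ln K$ features whenever $\eta=K^{-o(1)}$. The constant in front of $\ln K$ is optimal: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves $\eta=1/d$ with $d+(1-\delta)\ln K$ features, throughout the range $\ln K\ll d\le K^{o(1)}$. The main tool is a finite-dimensional, many-class form of the rule that a random projection of white data from dimension $p$ to dimension $d$ multiplies the signal-to-noise ratio by $d/p$.

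## 1. INTRODUCTION

LDA [1, 2] is the Bayes classifier for Gaussian classes with a common covariance, and it is usually applied after a linear reduction of the dimension. Elkhalil, Kammoun, Calderbank, Al-Naffouri and Alouini [3] computed its limiting error for two classes under a random projection. For white data, their formula says that projecting from dimension $p$ to dimension $d$ multiplies the signal-to-noise ratio (SNR) by $d/p$. Their stated purpose was to find the smallest dimension that delivers a desired performance.

When the projection may depend on the statistics, this question is trivial for two classes but difficult for $K$ classes. Then $K-1$ features are lossless, and choosing fewer is a nonconvex problem. Exact solutions exist for three classes [4], and for one feature by a search over orderings of the classes [5]. Other methods optimize pairwise distances [6], or apply local search to the mutual information and its approximations [7, 8, 9]. For the related problem of precoding, maximizing the minimum distance is NP-hard [10], while concavity gives global optima when the rank is unconstrained [11]. Semidefinite rounding preserves $k$ linear criteria with $O(\sqrt k)$ extra dimensions [12], which is the trivial $O(K)$ for all pairs of classes. None of these works determines how closely the minimum dimension can be approached in polynomial time.

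In this paper, we determine the additive gap for the logarithmic loss, which is the criterion of [9], under known statistics.

- With $d+(1+o(1))\ln K$ features, computed in polynomial time, one can match the best $d$ features in expectation to within any tolerance $\eta=K^{-o(1)}$ (Theorem 1). The means, priors and condition number are arbitrary.
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is impossible with $d+(1-\delta)\ln K$ features for $\eta=1/d$ and $\ln K\ll d\le K^{o(1)}$ (Theorem 2).
- Every local optimum with about $d+2\ln K$ features matches the global optimum with $d$ features, provided the inverse tolerance and the Mahalanobis distances between classes are $K^{o(1)}$ (Proposition 2).

The algorithm reads the $d/p$ rule of [3] backwards. Attenuating a direction is a convex operation, whereas discarding it is not, and a random projection converts the first into the second. We show that the conversion essentially conserves $\text{SNR}\times(\text{dimension}-\ln K)$. We then arrange the conversions so that $\ln K$ is paid only once. Random rounding under orthogonality constraints has been used before for quadratic objectives [13].

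Section 2 sets up the problem, Section 3 contains the results and their proofs, and Section 4 lists what remains open.

## 2. LINEAR DISCRIMINANT ANALYSIS WITH DESIGNED PROJECTIONS

### 2.1. Linear discriminant analysis

A label $Y\in\{1,\dots,K\}$ has prior probabilities $\pi_i\ge0$, and the datum is
$$x=\mu_Y+C^{1/2}g\in\mathbb R^p,\qquad g\sim\mathcal N(0,I).$$
Given a matrix $W$, projected LDA computes the posterior of $Y$ from $Wx$. Its expected logarithmic loss, in nats, is $\mathcal H(W)=H(Y\mid Wx)$. Its probability of misclassification $\epsilon(W)$ satisfies
$$\epsilon(W)\le\mathcal H(W)\le h(\epsilon(W))+\epsilon(W)\ln K,\tag{1}$$
where $h$ is the binary entropy and the upper bound is Fano's inequality. We write $\mathcal H_d^*$ and $\epsilon_d^*$ for the infima over all $W$ with $d$ rows.

### 2.2. Projections and attenuations

After whitening we may take $C=I$. For $M\succeq0$, define
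$$f(M)=I(Y;\,M^{1/2}\mu_Y+g).$$
Then $\mathcal H(W)=H(Y)-f(P)$, where $P$ is the orthogonal projector onto the row space of $W$. By sufficiency, observations with independent noises and matrices $M_1,M_2$ are equivalent to one observation with matrix $M_1+M_2$. The function $f$ is therefore nondecreasing. It is also continuous, with $f(0)=0$ and $f\le\ln K$.

Let $\Sigma$ be the posterior covariance of $\mu_Y$ given the observation. It is known [14, 15, 16] that, for symmetric $A$,
$$Df(M)[A]=\tfrac12\mathbb E\operatorname{tr}(\Sigma A),\qquad D^2f(M)[A,A]=-\tfrac12\mathbb E\operatorname{tr}(\Sigma A\Sigma A).\tag{2}$$
In particular, $f$ is concave. By continuity, (2) also applies along smooth curves of singular positive semidefinite matrices.

## 3. MAIN RESULTS

### 3.1. Technical assumptions

**Assumption 1** (Data). *There are $K\ge3$ classes, $C\succ0$, and the means, priors and covariance are given.*

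**Assumption 2** (Computation). *Our algorithm uses real arithmetic, elementary functions, Gaussian samples and symmetric eigendecompositions as primitives. The hardness result is in the usual Turing model, with rational input.*

We write $L=\ln K$. The symbol $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The letter $c$ denotes absolute constants that may change from line to line.

### 3.2. Performance of a random projection

We first bound the spread of the posterior, in a weighted form. The proof uses the Brownian observation process of Duncan's identity [17] and of stochastic localization [18]. Without the weight $w$, the leading term in (3) is the bound on $\mathbb EV$ given by Stam's inequality [19].

**Lemma 1** (Posterior spread). *Let $x=a_Y+g$ in $\mathbb R^r$, where $Y$ has any prior on $K$ values, and let $\phi_1,\dots,\phi_K$ be real. Put*
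$$V=\operatorname{tr}\operatorname{Cov}(a_Y\mid x),\quad \kappa=\operatorname{Cov}(a_Y,\phi_Y\mid x),\quad w=(\phi_Y-\mathbb E[\phi_Y\mid x])^2.$$

*(a) We have $\|V\|_2\le cL$. If $(\phi_i-\phi_j)^2\le\Gamma|a_i-a_j|^2$ for all $i,j$, then $\|w\|_2\le cL\Gamma$.*

*(b) If $r\ge L$, $q\ge4$ and $\Delta=\sqrt{Lq}+q$, then*
$$\mathbb E[wV+|\kappa|^2]\le\big(r(1-e^{-2L/r})+c_1\Delta\big)\mathbb Ew+c_1\Delta e^{-q/2}\|w\|_2\tag{3}$$
*for an absolute constant $c_1\ge1$.*

*Proof.* Let $\theta_t=ta_Y+B_t$, where $B$ is a Brownian motion, and take $x=\theta_1$. The posterior given the whole path $\theta$ equals the posterior given $x$. Let $\nu_t$ be the posterior at time $t$, and set
$$e_t=a_Y-\mathbb E[a_Y\mid\theta_t],\qquad R=\int_0^1|e_t|^2dt,\qquad N_1=\int_0^1\langle e_t,dB_t\rangle.$$

*Step 1: the integrated error.* Itô's formula gives $\ln\pi_Y+N_1+R/2=\ln\nu_1(Y)\le0$. Also $\mathbb E[e^{-\lambda N_1-\lambda^2R/2}\mid Y]=1$. For $0<\lambda<1$, it follows that
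$$\mathbb E\,e^{\lambda(1-\lambda)R/2}\le\sum_i\pi_i^{1-\lambda}\le e^{\lambda L}.$$
Hence the positive part of $\lambda(1-\lambda)R/2-\lambda L$ has $L^q$ norm at most $q$. Taking $\lambda=\min(1/2,\sqrt{q/L})$ yields
$$\|(R-2L)_+\|_q\le8\Delta,\qquad\|R\|_q\le c(L+q).\tag{4}$$

Write $\bar e=2\int_0^{1/2}e_t\,dt=a_Y-\bar a$, where $\bar a$ is a function of the path up to time $1/2$. Then $|\bar e|^2\le2R$ and $V\le\mathbb E[|\bar e|^2\mid\theta]$, so $\|V\|_2\le cL$.

If $Y'$ is an independent draw from the posterior given $\theta$, then $|a_{Y'}-\bar a|$ has the law of $|\bar e|$. By Jensen's inequality,
$$\mathbb Ew^2\le\mathbb E(\phi_Y-\phi_{Y'})^4\le16\,\Gamma^2\,\mathbb E|\bar e|^4\le c\,\Gamma^2L^2.$$
This proves (a).

*Step 2: the tail of $V$.* Put $y=1-e^{-2L/r}$ and $\alpha_t=1/(1-y(1-t))$. Since $B_1-B_t=\theta_1-\theta_t-(1-t)a_Y$, the vector $e_t-y\alpha_t(B_1-B_t)$ equals $\alpha_ta_Y$ minus a function of $\theta$. Its conditional mean square is therefore at least $\alpha_t^2V$. Integrating over $t$ and using $\int_0^1\alpha_t^2dt=1/(1-y)$ gives
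$$\frac V{1-y}\le\mathbb E[R-2N_2+U\mid\theta],\tag{5}$$
where
$$N_2=\int_0^1\Big\langle\int_0^uy\alpha_te_t\,dt,\;dB_u\Big\rangle,\qquad U=\int_0^1y^2\alpha_t^2|B_1-B_t|^2dt.$$
Direct integration shows that
$$\mathbb EU=r\Big(\frac y{1-y}+\ln(1-y)\Big)=\frac{ry}{1-y}-2L.$$

Because $r\ge L$, we have $y\alpha_t\le e^{2L/r}-1\le7L/r\le7$. The quadratic variation of $N_2$ is thus at most $49R$. The Burkholder–Davis–Gundy inequality for continuous martingales, whose constant is $c\sqrt q$, and (4) give $\|N_2\|_q\le c\Delta$.

The variable $U$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are at most $49$ and sum to at most $49L$, so Bernstein's inequality gives $\|U-\mathbb EU\|_q\le c\Delta$. With (4) and (5), we obtain
$$\|(V-ry)_+\|_q\le c\Delta.$$

*Step 3: the term $|\kappa|^2$.* The vector $g'=B_1-B_{1/2}\sim\mathcal N(0,I/2)$ is independent of $Y$ and of the path up to time $1/2$. Moreover $\nabla_x\mathbb E[\phi_Y\mid x]=\kappa$. Gaussian integration by parts in $g'$, followed by conditioning on $\theta$, gives
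$$\mathbb E[w\langle g',\bar e\rangle]=-\mathbb E\big[(\phi_Y-\mathbb E[\phi_Y\mid x])\langle\kappa,a_Y-\bar a\rangle\big]=-\mathbb E|\kappa|^2.$$
Independence and (4) also give $\|\langle g',\bar e\rangle\|_q\le c\Delta$.

The left side of (3) is therefore at most $ry\,\mathbb Ew+\mathbb E[wZ]$, where $Z=(V-ry)_++|\langle g',\bar e\rangle|$ has $z:=\|Z\|_q\le c\Delta$. Since $\mathbb E[Z^2\mathbf 1_{Z>ez}]\le z^2e^{2-q}$, the Cauchy–Schwarz inequality yields
$$\mathbb E[wZ]\le ez\,(\mathbb Ew+e^{-q/2}\|w\|_2).\qquad\square$$

We can now give the rate at which dimension is exchanged for SNR.

**Proposition 1** (Dimension versus SNR). *For $0<\zeta\le1/2$, there is an integer $s$, depending only on $K$ and $\zeta$, with*
$$s\le L+c\big(\sqrt{L\ln(L/\zeta)}+\ln(L/\zeta)\big)$$
*and the following property. Let $M_0\succeq0$, let $Q$ be a projector of rank $k$, and let $Q'$ project onto a uniformly random $k'$-dimensional subspace of its range, where $s<k'\le k$. If $m>0$ and $m'(k'-s)=m(k-s)$, then*
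$$\mathbb Ef(M_0+m'Q')\ge f(M_0+mQ)-\zeta\ln(m'/m).$$

*Proof.* Take $q=c_2\ln(L/\zeta)$, with $c_2$ a large absolute constant. Set $L_1=L+4c_1\Delta$ and $s=\lceil L_1\rceil+1$. By iteration it suffices to treat $k'=k-1=:r$.

Write $Q'=Q-\xi\xi^\top$, with $\xi$ uniform on the unit sphere of the range of $Q$. For $0\le v\le u$, define
$$F(u,v)=\mathbb Ef(M_0+uQ'+v\,\xi\xi^\top).$$
By (2), $2F_u=\mathbb E\operatorname{tr}(Q'\Sigma)$ and $2F_v=\mathbb E\,\xi^\top\Sigma\xi\ge0$.

Rotate $\xi$ toward a unit vector $b$ in the range of $Q'$. By (2), the second derivative of $f$ along this great circle is
$$-(u-v)\,\mathbb E[b^\top\Sigma b-\xi^\top\Sigma\xi]-(u-v)^2\,\mathbb E[(\xi^\top\Sigma\xi)(b^\top\Sigma b)+(b^\top\Sigma\xi)^2].$$
Summing over an orthonormal basis of such $b$ gives the spherical Laplacian, whose average over $\xi$ is zero. Consequently,
$$2F_u=2rF_v-(u-v)\,\mathbb E\big[(\xi^\top\Sigma\xi)\operatorname{tr}(Q'\Sigma)+|Q'\Sigma\xi|^2\big].\tag{6}$$

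Condition on $\xi$ and on the observation with matrix $M_0+v\xi\xi^\top$. This only changes the prior of $Y$. We can thus apply Lemma 1 with $a_i=\sqrt u\,Q'\mu_i$ and $\phi_i=\xi^\top\mu_i$. After averaging, the left side of (3) is $u$ times the expectation in (6), and $\mathbb Ew=2F_v$.

In part (a) we may take $\Gamma=T/u$, where $T$ is the largest ratio $\langle\xi,\mu_i-\mu_j\rangle^2/|Q'(\mu_i-\mu_j)|^2$ over pairs with $Q\mu_i\ne Q\mu_j$ (and $T=0$ if there are none). Each ratio has the law of $\chi_1^2/\chi_r^2$, so
$$\mathbb P(T>t)\le K^2(1+t)^{-r/2}\le\big(e^4/(1+t)\big)^{r/2}.$$
As $r\ge4$, we get $\mathbb ET\le c$. The last term of (3) therefore averages to at most $cL\Delta e^{-q/2}/u\le\zeta/u$.

Put $y_1=1-e^{-2L_1/r}$. Since $r\ge L_1$ and $2e^{-2}>1/4$, we have $r(1-e^{-2L/r})+c_1\Delta\le ry_1$. With $t=1-v/u$, equation (6) now gives
$$F_u\ge r(1-ty_1)F_v-\zeta/u.$$

Follow the path $t\in[0,1]$ defined by
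$$u(0)=m,\qquad \frac{u'}u=\frac1{r(1-ty_1)},\qquad v=(1-t)u.$$
Along it $v'\ge-u$, so $dF/dt\ge-\zeta u'/u$. Thus $F(u(1),0)\ge F(m,m)-\zeta\ln(u(1)/m)$. Finally, with $z=2L_1/r<2$, the bound $1-e^{-z}\ge z-z^2/2$ gives
$$\ln\frac{u(1)}m=\frac z{r(1-e^{-z})}\le\frac1{r-L_1}\le\frac1{k-s}\le\ln\frac{k-s}{k-s-1}.$$
Hence $u(1)\le m'$, and monotonicity of $f$ completes the proof. $\square$

For $C=I$ and a $d\times p$ matrix $W$ with independent standard Gaussian entries, where $s<d\le p$, Proposition 1 and Jensen's inequality give
$$f\Big(\frac{d-s}{p-s}I\Big)-\zeta\ln p\;\le\;\mathbb E_W I(Y;Wx)\;\le\;f\Big(\frac dpI\Big).$$
This is a form of the $d/p$ rule of [3] that holds in finite dimension, for any number of classes and arbitrary means.

### 3.3. The achievable dimension

**Theorem 1** (Achievability). *Under Assumptions 1 and 2, let $d\ge1$, $0<\eta\le1/2$ and $\ell=\ln(L/\eta)$. A randomized algorithm, running in time polynomial in $p$, $K$ and $1/\eta$, returns a matrix $W$ with at most*
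$$d+\ln K+c\big(\sqrt{\ell\ln K}+\ell\big)$$
*rows such that $\mathbb E\,\mathcal H(W)\le\mathcal H_d^*+\eta$.*

*Proof.* Whiten the data and restrict to the span of the means, which has dimension $n\le K$. The function $f$ depends only on the corresponding $n\times n$ block of its argument. Let $M^*$ be that block for an optimal projector of rank at most $d$. Then $0\preceq M^*\preceq I$ and $\operatorname{tr}M^*\le d$. Put $\zeta=\eta/(3L)$, and take $s$ from Proposition 1.

*Step 1: relaxation.* Consider the convex set
$$\mathcal M=\{M:\ I/K\preceq M\preceq I,\ \operatorname{tr}M\le(1-\zeta)d+1\}.$$
Raising the eigenvalues of $(1-\zeta)M^*$ that lie below $1/K$ to $1/K$ gives a point of $\mathcal M$. By monotonicity and concavity,
$$\max_{\mathcal M}f\ge(1-\zeta)f(M^*)\ge f(M^*)-\eta/3.$$

One simulated observation provides the unbiased gradient $\Sigma/2$. On $\mathcal M$ we have $\|\Sigma\|_F\le K\operatorname{tr}(M\Sigma)$, whose $L^2$ norm is at most $cKL$ by Lemma 1(a). The set $\mathcal M$ has diameter at most $\sqrt K$, and one projects onto it by shifting and clipping eigenvalues.

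After $T$ steps, averaged projected stochastic gradient ascent has expected gap at most the diameter times the $L^2$ gradient bound, divided by $\sqrt T$ [20]. Thus $O(K^3L^2/\eta^2)$ steps produce $M\in\mathcal M$ with
$$\mathbb Ef(M)\ge f(M^*)-2\eta/3.$$

*Step 2: rounding.* We may append dummy coordinates on which all means vanish, since this does not change $f$. We maintain a matrix
$$mQ+\sum_{i\text{ waiting}}\lambda_iu_iu_i^\top.$$
Here $Q$ projects onto a subspace of dimension $s+j$, called the pool, and $m$ is its level. The waiting pairs $(\lambda_i,u_i)$ are eigenpairs of $M$, orthogonal to the pool, with $\lambda_i\ge m$.

Initially all eigenpairs are waiting, the pool consists of $s+2$ dummy coordinates, and $m=1/K$. In each round, let $m'=\min\{1,mj/(j-1)\}$, and let $a$ be the number of waiting eigenvalues that are at most $m'$.

- **(A)** If $a>j$, move the $j$ smallest waiting eigenpairs into the pool. Raise the level to the largest of their eigenvalues.
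- **(B)** If $a\le j$ and $m'<1$, delete a uniformly random direction from the pool and raise the level to $m'$. Then move the $a$ eigenpairs into the pool. If now $j=1$, add one dummy coordinate to the pool.
- **(C)** If $a\le j$ and $m'=1$, move all waiting eigenpairs into the pool, raise the level to $1$, and stop.

Every round starts with $2\le j\le n+2$. Round (A) occurs at most $n$ times, and round (B) multiplies $m$ by at least $1+1/(n+1)$. There are therefore $O(nL)$ rounds.

By Proposition 1, each deletion together with its rise in level loses at most $\zeta\ln(m'/m)$ in expectation. All other operations increase the matrix. The level rises from $1/K$ to $1$, so the total expected loss is at most $\zeta L=\eta/3$.

The $n\times n$ block of the final projector has rank at most $s+j$ and is dominated by the projector onto its own range. We output a basis of that range, composed with the whitening map. This gives $\mathbb E\mathcal H(W)\le\mathcal H_d^*+\eta$.

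*Step 3: counting the features.* Put $b=jm$. Call the *waste* of an operation the increase in $b+\sum_{\text{waiting}}\lambda_i$, and let $b^+$ be the new value of $b$. Note that $m'-m\le2m/j$.

- In (A), the waste is at most $2j(m'-m)\le4m$, and $b^+\ge2b$.
- In (B), before any dummy is added, $b^+=b+am'\le3b$. The waste is at most $a(m'-m)=m(b^+-b)/b$.
- Adding a dummy at level $m$ wastes $m$ and doubles $b$.
- In (C), the waste is at most $4$.

Since $m\le\min(1,b^+)$, every operation other than (C) wastes at most
$$8m\,\frac{b^+-b}{b^+}\le16\,\frac{b^+-b}{1+b^+}\le16\ln\frac{1+b^+}{1+b}.$$
These bounds telescope. At the end $b=j$, so $j\le\operatorname{tr}M+5+16\ln(1+j)$. It follows that
$$j\le(1-\zeta)d+c\ln(2+d)\le d+c\ln(1/\zeta).$$
Adding $s$ and using $\ln(L/\zeta)=O(\ell)$ proves the claim. $\square$

When $\eta=K^{-o(1)}$, the number of features is at most $d+(1+o(1))\ln K$. By (1), the same matrix satisfies
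$$\mathbb E\,\epsilon(W)\le h(\epsilon_d^*)+\epsilon_d^*\ln K+\eta.$$
Its expected misclassification rate therefore vanishes whenever $\epsilon_d^*=o(1/\ln K)$ and $\eta\to0$.

### 3.4. Optimality of the term $\ln K$

**Theorem 2** (Converse). *Fix $0<\delta<1$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider randomized polynomial-time algorithms that return a matrix $W$ with at most $d+(1-\delta)\ln K$ rows.*

*(a) For some $c_\delta>0$, no such algorithm guarantees $\mathbb E\mathcal H(W)\le c_\delta\ln K$, and none guarantees $\mathbb E\epsilon(W)\le c_\delta$, on instances with $\mathcal H_d^*\le K^{-c_\delta}$. This holds even with equal priors and $C$ proportional to $I$.*

*(b) Let $d=d(K)$ be computable in polynomial time, with $d/\ln K\to\infty$ and $d=K^{o(1)}$. No such algorithm guarantees $\mathbb E\mathcal H(W)\le\mathcal H_d^*+1/d$.*

We use a result of Briët, Regev and Saket [21, Theorem 2.1, equation (6), and the decoding argument of Section 3.3], which builds on [22].

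*For each $\tau\in(0,1/2)$ there is an integer $n_0$ such that, given a finite set $\mathcal V$ and a rational subspace $\mathcal S\subseteq(\mathbb R^{n_0})^{\mathcal V}$, it is NP-hard to distinguish the following cases.*

- *YES: some $b\in\mathcal S$ has every block $b_v$ equal to a standard basis vector.*
- *NO: for every $b\in\mathcal S$, fewer than $\tau^2|\mathcal V|$ blocks satisfy both $|b_v|_4>\tau$ and $|b_v|\le1/\tau$.*

In the NO case, Markov's inequality shows that, for $v$ uniform in $\mathcal V$,
$$b\in\mathcal S,\quad\mathbb E_v|b_v|^2\le1\quad\Longrightarrow\quad\mathbb P_v(|b_v|_\infty>\tau)\le2\tau^2\le\tau.\tag{7}$$

Let $N=n_0|\mathcal V|$, and let $\Pi$ be the projector onto $\mathcal S$. For uniform $v\in\mathcal V$ and $\sigma\in\{\pm1\}^{n_0}$, put
$$a=\sqrt{|\mathcal V|}\,\Pi(e_v\otimes\sigma).$$
Then $\mathbb Eaa^\top=\Pi$ and $|a|^2\le N$. In the YES case, the unit vector $u=b/\sqrt{|\mathcal V|}$ always satisfies $\langle u,a\rangle=\pm1$. The next lemma shows that, in the NO case, every projection suffers the second-order loss of a random matrix.

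**Lemma 2.** *Suppose (7) holds with $\tau=\beta^2$, where $0<\beta\le1/11$, and let $D\le r\le2D$. Let $W_1,\dots,W_D$ be $r\times N$ matrices with $\sum_lW_lW_l^\top\preceq I$, and put $t_l=W_la_l$ for independent copies $a_l$ of $a$. Then*
$$\mathbb E\ln\det\Big(I+\beta\sum_lt_lt_l^\top\Big)\le(\beta-\beta^2)r+c\beta^3D.$$

*Proof.* For fixed $l$, write $t_l=B_v\sigma$ with $B_v\in\mathbb R^{r\times n_0}$. For every unit $u\in\mathbb R^r$, the family $(B_v^\top u)_v=\sqrt{|\mathcal V|}\,\Pi W_l^\top u$ satisfies the hypothesis of (7).

Let $\bar B_v=B_v$ if $\|B_v\|_F^2\le8$, and $\bar B_v=0$ otherwise. Define
$$\bar t_l=\bar B_v\sigma,\qquad S_l=\mathbb E\,\bar t_l\bar t_l^\top,\qquad X=\sum_l\bar t_l\bar t_l^\top,\qquad\varrho=\mathbb E\operatorname{tr}X.$$
We have $\sum_lS_l\preceq\sum_l\mathbb Et_lt_l^\top\preceq I$.

A discarded vector $t_l$ adds at most $\ln(1+\beta|t_l|^2)$ to the log-determinant. For $z\ge8$ we have $\ln(1+\beta z)\le(\beta-2\beta^2)z$. By Jensen's inequality in $\sigma$, the discarded vectors contribute at most
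$$(\beta-2\beta^2)(r-\varrho)\tag{8}$$
in expectation.

We next claim that
$$\mathbb E|\bar t_l|^4\ge(\operatorname{tr}S_l)^2+\|S_l\|_F^2-c\beta.\tag{9}$$
Let $G_v=\bar B_v^\top\bar B_v$, with off-diagonal part $G_v^\circ$. Then
$$\mathbb E_\sigma|\bar t_l|^4=(\operatorname{tr}G_v)^2+2\|G_v^\circ\|_F^2.$$
Let $E$ project onto the eigenvectors of $S_l$ with eigenvalue at least $\beta$. There are at most $8/\beta$ of them, and by (7) each such eigenvector $u$ has $\mathbb E|\bar B_v^\top u|_\infty^2\le9\tau$. Hence $A_v=\bar B_v^\top E\bar B_v$ satisfies $\mathbb E\max_j(A_v)_{jj}\le72\beta$.

Since $0\preceq A_v\preceq G_v$ and $\operatorname{tr}G_v\le8$,
$$\|G_v^\circ\|_F^2\ge2\operatorname{tr}(G_v^\circ A_v)-\|A_v\|_F^2\ge\|A_v\|_F^2-16\max_j(A_v)_{jj}.$$
Moreover,
$$\mathbb E\|A_v\|_F^2=\mathbb E\|E\bar B_v\bar B_v^\top E\|_F^2\ge\|ES_lE\|_F^2\ge\|S_l\|_F^2-8\beta.$$
Together with $\mathbb E(\operatorname{tr}G_v)^2\ge(\operatorname{tr}S_l)^2$, these bounds prove (9).

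By independence and (9),
$$\mathbb E\operatorname{tr}X^2=\Big\|\sum_lS_l\Big\|_F^2+\sum_l\big(\mathbb E|\bar t_l|^4-\|S_l\|_F^2\big)\ge\frac{\varrho^2}r+\frac{\varrho^2}D-c\beta D.$$
As $D\le r$ and $\varrho^2/r\ge2\varrho-r$, this is at least $2(2\varrho-r)-c\beta D$. Sorting triples of indices by their coincidences and using Khintchine's inequality, we also have
$$\mathbb E\operatorname{tr}X^3\le r+\sum_l\mathbb E\big[3|\bar t_l|^4+|\bar t_l|^6\big]\le cD.$$
The inequality $\ln(1+z)\le z-z^2/2+z^3/3$ now gives
$$\mathbb E\ln\det(I+\beta X)\le\beta\varrho-\beta^2(2\varrho-r)+c\beta^3D.$$
Adding (8) completes the proof. $\square$

*Proof of Theorem 2.* Choose a rational $\beta>0$ sufficiently small relative to $\delta$, and take $\tau=\beta^2$. All limits below are as $N\to\infty$. Set
$$D=\lceil10\beta^{-2}\ln N\rceil,\qquad\rho=\frac\beta2-\Big(1+\frac\delta4\Big)\frac{\beta^2}4,\qquad J=\lceil e^{\rho D}\rceil.$$

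*The instance.* Draw $J$ independent uniform codewords $z^{(i)}\in\{\pm1\}^D$. For each $\omega\in\{1,\dots,N^2\}$, draw independent copies $a_1^\omega,\dots,a_D^\omega$ of $a$. The classes are the equiprobable pairs $(\omega,i)$, with covariance $I$ and means
$$\mu_{\omega,i}=\sqrt\beta\,\Big(z_1^{(i)}a_1^\omega,\ \dots,\ z_D^{(i)}a_D^\omega,\ \omega\sqrt{|\mathcal V|}\Big)\in\mathbb R^{ND+1}.$$
Take $d=D+1$. The number of classes $K=N^2J$ is polynomial in $N$, and $\ln K\le\beta D/2$ for large $N$. Dividing the data by $\sqrt{\beta|\mathcal V|}$ makes the input rational.

*The YES case.* Use the feature $u$ in each of the $D$ blocks, together with the last coordinate. The last coordinate identifies $\omega$ except with probability at most $e^{-\beta|\mathcal V|/8}$. Given $\omega$, the other features are $\sqrt\beta z^{(i)}+g$, up to known signs.

By (2) in dimension one, this binary-input channel carries at least $\beta/2-\beta^2/4>\rho$ nats per coordinate under uniform input. The random coding bound [23] then makes the expected decoding error exponentially small in $D$. By Markov's inequality and (1), with probability $1-o(1)$ we have $\mathcal H_d^*\le K^{-c_\delta}$ for some $c_\delta>0$.

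*The NO case.* Let $r=\lfloor D+1+(1-\delta)\beta D/2\rfloor$. By enlarging the row space, it suffices to consider $W=[W_1,\dots,W_D,w_0]$ with $r$ orthonormal rows. Define
$$\Psi_\omega(W)=\ln\det\Big(I+\beta\sum_lW_la_l^\omega(W_la_l^\omega)^\top\Big).$$
With probability $1-o(1)$, the following three properties hold.

1. $J^{-1}\sum_iz^{(i)}z^{(i)\top}\preceq(1+1/D)I$. Indeed, the mean squared Frobenius distance of the left side from $I$ is at most $D^2/J$.
2. $N^{-2}\sum_\omega\Psi_\omega(W)\le\mathbb E\Psi_1(W)+2$ for all $W$. Indeed, $\Psi_\omega$ takes values in $[0,D\ln(1+N)]$ and is $\sqrt{DN}$-Lipschitz in Frobenius norm. Hoeffding's inequality and a union bound apply on a $1/N$-net, which has $\exp(O(ND^2\ln N))$ points.
3. $N^{-2}\sum_\omega a_l^\omega a_l^{\omega\top}\preceq2I$ for every $l$. This follows from the matrix Chernoff bound [24], since $|a|^2\le N$.

By property 1 and the Gaussian maximum-entropy bound, the information about $i$ given $\omega$ is at most $(\Psi_\omega(W)+1)/2$. Property 2 and Lemma 2 then give, simultaneously for all $W$,
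$$\begin{aligned}\mathcal H(W)\ge H(i\mid Wx,\omega)&\ge\rho D-\tfrac12(\beta-\beta^2)r-c(\beta^3D+1)\\&\ge\tfrac3{16}\delta\beta^2D-c(\beta^3D+1)\ \ge\ \tfrac18\delta\beta^2D.\end{aligned}\tag{10}$$
This is at least $(\delta\beta/4)\ln K$, and (1) gives $\epsilon(W)\ge\delta\beta/4-o(1)$.

The expected loss and error of an algorithm's output can be estimated to inverse-polynomial accuracy by repeated runs and simulation. For small enough $c_\delta$, an algorithm as in (a) would therefore distinguish YES from NO. This proves (a).

*Larger dimensions.* For (b), take $K=N^2J+2N$ and $k=d(K)-D-1$. For large $N$ we have $1\le k\le N$, and still $\ln K\le\beta D/2$.

Append $k$ coordinates $e_1,\dots,e_k$ with unit noise. For each $j\le k$, add a pair of classes with means $\pm e_j$, shifted by $(N^2+j)\sqrt{\beta|\mathcal V|}$ along the coordinate that encodes $\omega$. Give the old instance and each new pair total prior $1/(k+1)$, spread uniformly. The remaining $2(N-k)$ labels have prior zero.

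Let $\psi(t)$ be the conditional entropy of a uniform sign observed at SNR $t$. By convexity, $\psi(t)\ge\psi(1)+c_0(1-t)$, where $c_0=-\psi'(1)>0$ is absolute. In the YES case, adding the features $e_j$ gives
$$(k+1)\mathcal H_d^*\le k\psi(1)+o(1).$$

In the NO case, split a projector of rank $k+r$ as $P=P_1+P_2$, where $P_1$ has rank $r$ and annihilates every $e_j$. The trace of $P_2$ on the old coordinates is $t=\sum_j(1-e_j^\top Pe_j)\ge0$.

By properties 1 and 3, the average over $\omega$ of $\operatorname{Cov}(\mu_Y\mid\omega)$ is at most $4\beta I$. By (2), adding $P_2$ to $P_1$ thus lowers the conditional entropy in (10) by at most $2\beta t$. Revealing $\omega$, or the index of the new pair, can only lower the loss. Therefore
$$(k+1)\mathcal H(W)\ge k\psi(1)+(c_0-2\beta)t+\tfrac18\delta\beta^2D.$$
We may assume $2\beta\le c_0$. Since $(k+1)/d\le1$ and $D\to\infty$, tolerance $1/d$ separates the two cases. $\square$

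For $\eta=1/d$ and $d=K^{o(1)}$, the parameter $\ell$ in Theorem 1 is $o(\ln K)$. In the range of Theorem 2(b), the two theorems therefore place the polynomial-time threshold at $d+(1+o(1))\ln K$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.5. Local optima

Lemma 1 also controls the local optima met by gradient methods such as that of [9]. The argument is in the spirit of the analysis of low-rank semidefinite programs in [25].

**Proposition 2** (Local optima). *Under Assumption 1, let $\Lambda\ge1$ bound the Mahalanobis distances between the means. Let $0<\eta\le1/2$, $\ell=\ln(L\Lambda/\eta)$, and*
$$r\ge d+2\ln K+c\big(\sqrt{\ell\ln K}+\ell\big),$$
*with $c$ a large enough absolute constant. Then every local minimizer of $\mathcal H$ among $r\times p$ matrices of rank $r$ satisfies $\mathcal H(W)\le\mathcal H_d^*+\eta$.*

*Proof.* We may assume $C=I$ and $r<p$. Let $P$ be the locally optimal projector, and let $S=\mathbb E\Sigma$ at $P$. Rotate a unit vector $a$ in the range of $P$ toward a unit vector $b$ in its kernel. By (2), the first- and second-order conditions are
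$$a^\top Sb=0,\qquad b^\top Sb-a^\top Sa\le\mathbb E[(a^\top\Sigma a)(b^\top\Sigma b)+(a^\top\Sigma b)^2].$$
In particular, $S$ commutes with $P$. Let $\lambda_1,\dots,\lambda_r$ be its eigenvalues on the range of $P$, and let $(\lambda,b)$ be its top eigenpair on the kernel.

Sum over the eigenvectors $a$, and apply (3) with $a_i=P\mu_i$, $\phi_i=b^\top\mu_i$, $\|w\|_2\le\Lambda^2$ and $q$ a large multiple of $\ell$. This gives
$$\sum_i(\lambda-\lambda_i)_+\le(2L+c_1\Delta)\lambda+\eta\le(r-d)\lambda+\eta.$$
For any projector $P^*$ of rank $d$,
$$\operatorname{tr}SP^*\le\lambda d+\sum_i(\lambda_i-\lambda)_+=\operatorname{tr}SP-(r-d)\lambda+\sum_i(\lambda-\lambda_i)_+\le\operatorname{tr}SP+\eta.$$
Concavity yields $f(P^*)\le f(P)+\frac12\operatorname{tr}S(P^*-P)\le f(P)+\eta$. $\square$

### 3.6. An example

Take $K=2k$ equiprobable classes with $C=I$ and means $Te_i\pm ae_0$ for $1\le i\le k$, where $a>0$ and $T^2>ka^2$. The first $k-1$ Fisher directions are orthogonal to $e_0$. Classical reduced-rank LDA with $K/2-1$ features therefore has error at least $1/2$ and loss at least $\ln2$.

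In contrast, the single feature $e_0+T^{-1/2}\sum_ii\,e_i$ has error tending to $\Phi(-a)$ as $T\to\infty$, where $\Phi$ is the standard normal distribution function. Its loss tends to $\psi(a^2)$, which is small for large $a$. Theorem 1 matches that loss, to any fixed tolerance, with at most $(1+o(1))\ln K$ features.

## 4. CONCLUSIONS AND FUTURE WORKS

For Gaussian classes with known statistics and a common covariance, the best logarithmic loss of $d$ linear features can be matched in polynomial time, to tolerance $K^{-o(1)}$, with $(1+o(1))\ln K$ additional features. Random projections applied to the solution of a concave program attain this overhead. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, its leading constant cannot be lowered at tolerance $1/d$ for $\ln K\ll d\le K^{o(1)}$.

We do not claim that the overhead is optimal when $d$ is much smaller than $\ln K$. Our upper bound on the misclassification rate also passes through Fano's inequality and loses a logarithmic factor. With class-dependent covariances, the objective is a difference of concave functions, so quadratic discriminant analysis would need a different relaxation.
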